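# A short proof of the convergence of DCFR+ in imperfect-information games

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imperfect-information game, Nash equilibrium, Regret minimization, Discounting

## Abstract

DCFR+ is a variant of counterfactual regret minimization that Li, Xu, Fu, Fu and Xing discovered by evolutionary search. Their main theorem bounds the exploitability of its average strategy in two-player zero-sum games. We give a short, self-contained proof of this theorem. The key step is a one-line induction: the regret vector stored on iteration $T$, multiplied by $T^4$, dominates the weighted regret that has to be controlled. The proof uses no auxiliary regret process, no products of discount factors and no summation by parts. It gives the bound $5|\mathcal I|\Delta\sqrt{|\mathcal A|/T}$, which is the first of the three terms in the original bound.

## 1. Introduction

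Games with hidden information are a standard test of strategic reasoning in artificial intelligence. Large two-player zero-sum games of this kind are usually solved by counterfactual regret minimization (CFR) [1] or one of its descendants. CFR+ [2] clips negative regrets to zero, and discounted CFR (DCFR) [3] reduces the influence of early iterations. Li et al. [4] searched a space of such update rules automatically and found DCFR+, which both clips and discounts. Their Theorem 1 states that after $T$ iterations its average strategy profile is an $\epsilon_T$-Nash equilibrium, where

$$
\epsilon_T=\frac{5|\mathcal I|\Delta}{T}\Big(\big(\sqrt{|\mathcal A|}+1.5\big)\sqrt T+1.5\sqrt{|\mathcal A|}\,(\ln T+1)\Big). \tag{1}
$$

The apparent obstacle is that DCFR+ weights past iterations in one way when it accumulates regrets and in another way when it averages strategies. The published proof, which is the only one we know, takes six lemmas to reconcile the two. It then appeals to two further results to pass from local regrets to an equilibrium.

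We show that the two weightings need only be compared across a single iteration. The averaging weight grows by at least the factor that the discount removes, and this is enough for an induction. Our contributions are as follows:

- We bound the weighted regret of DCFR+ directly from its update rule.
- We deduce the theorem of [4] with a smaller bound for every $T$. The standard facts about game trees that we use are also proved, so the argument imports no result on regret minimization.

## 2. Preliminary

This section fixes the game model and the measure of error, and then recalls the algorithm.

### 2.1. Notations

We consider a finite extensive-form game with **players** $1,2$ and chance. A **history** $h$ is a sequence of actions from the root. At a **terminal history** $z$ the payoffs satisfy $u_1(z)=-u_2(z)$, and $\Delta=\max_z u_1(z)-\min_z u_1(z)$ is the **range of payoffs**. The histories at which player $i$ moves are partitioned into **information sets** $I\in\mathcal I_i$, with action sets $\mathcal A(I)$. We put $|\mathcal A|=\max_I|\mathcal A(I)|$ and, as in the proof in [4, Appendix A], $|\mathcal I|=|\mathcal I_1|+|\mathcal I_2|$.

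A **strategy profile** $\sigma=(\sigma_1,\sigma_2)$ gives a probability vector $\sigma(I)$ on each $\mathcal A(I)$. We write $u_i(\sigma)$ for player $i$'s expected payoff, and $u_i^\sigma(h)$ for that payoff when play starts at $h$. The **reach probability** of $h$ is $\pi_i^\sigma(h)\pi_{-i}^\sigma(h)$. The first factor is the product of player $i$'s action probabilities along $h$, and the second is the product of those of the opponent and chance.

As usual for CFR, the game has **perfect recall**: all histories in $I\in\mathcal I_i$ share the same sequence of earlier information sets and actions of player $i$. Hence a play visits $I$ at most once, and $\pi_i^\sigma(h)$ has a common value $\pi_i^\sigma(I)$ on $I$.

Inequalities between vectors and the positive part $[\,\cdot\,]^+$ are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

### 2.2. Best response and Nash equilibrium

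Let $\sigma^*$ be a Nash equilibrium. The **exploitability** of $\sigma_i$ is its loss against a best response,

$$
e_i(\sigma_i)=u_i(\sigma^*)-\min_{\tau_{-i}}u_i(\sigma_i,\tau_{-i})\ge 0 .
$$

A profile is an **$\epsilon$-Nash equilibrium** if both exploitabilities are at most $\epsilon$. Since the game is zero-sum,

$$
e_1(\sigma_1)+e_2(\sigma_2)=\max_\tau\sum_{i=1}^2u_i(\tau_i,\sigma_{-i}). \tag{2}
$$

### 2.3. Counterfactual regret

At $I\in\mathcal I_i$, the **instantaneous regret** under $\sigma$ is the vector $r^\sigma(I)$ with coordinates

$$
r^\sigma(I,a)=\sum_{h\in I}\pi_{-i}^\sigma(h)\big(u_i^\sigma(ha)-u_i^\sigma(h)\big). \tag{3}
$$

It satisfies

$$
\langle\sigma(I),r^\sigma(I)\rangle=0,\qquad |r^\sigma(I,a)|\le\Delta. \tag{4}
$$

The equality holds because $u_i^\sigma(h)=\sum_a\sigma(I,a)u_i^\sigma(ha)$. The inequality holds because $\sum_{h\in I}\pi_{-i}^\sigma(h)\le1$, this sum being the probability of reaching $I$ when player $i$ always takes the actions that lead there.

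### 2.4. DCFR+

DCFR+ [4, Equation (3) and Algorithm 2] starts from the uniform profile $\sigma^1$, with **cumulative regret** $R^0=0$ and **cumulative strategy** $C^0=0$. On iteration $t$ it computes $r^t=r^{\sigma^t}$ for both players and sets, at each $I\in\mathcal I_i$,

$$
\begin{aligned}
R^t(I)&=\big[d_tR^{t-1}(I)+r^t(I)\big]^+,\qquad d_t=\frac{(t-1)^{1.5}}{(t-1)^{1.5}+1.5},\\
C^t(I)&=\frac{t-1}{t}\,C^{t-1}(I)+t^3\,\pi_i^{\sigma^t}(I)\,\sigma^t(I).
\end{aligned} \tag{5}
$$

The next strategy $\sigma^{t+1}(I)$ is $R^t(I)$ normalized to sum to one. The **weighted average strategy** $\bar\sigma^T(I)$ is $C^T(I)$ normalized in the same way. A zero vector is normalized to the uniform distribution.

## 3. Results and analysis

### 3.1. Convergence of DCFR+

**Theorem 1.** *In every finite two-player zero-sum game with perfect recall, and for every $T\ge1$, the weighted average strategies of DCFR+ satisfy*

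$$
e_1(\bar\sigma_1^T)+e_2(\bar\sigma_2^T)\le 5|\mathcal I|\Delta\sqrt{|\mathcal A|/T}.
$$

*In particular, $\bar\sigma^T$ is an $\epsilon_T$-Nash equilibrium, with $\epsilon_T$ as in Equation (1).*

The idea is as follows. The average gives iteration $t$ a weight proportional to $t^4$, and the discount satisfies $t^4d_t\ge(t-1)^4$. Clipping can only increase a regret and leaves it nonnegative, so

$$
t^4R^t\ \ge\ (t-1)^4R^{t-1}+t^4r^t .
$$

Thus $T^4R^T$ dominates the weighted regret $\sum_{t\le T}t^4r^t$. The usual orthogonality argument gives $\|R^T\|\le\Delta\sqrt{|\mathcal A|T}$. It remains to add over the information sets and divide by the total weight, which is at least $T^5/5$. Appendix A contains the complete proof.

The symbol $|\mathcal I|$ has two meanings in [4]. It is $\max_i|\mathcal I_i|$ in Section 2.1 of that paper, but $|\mathcal I_1|+|\mathcal I_2|$ in the proof of the theorem, and we follow the proof. If the maximum is used instead, our bound holds unchanged for the profile exploitability $(e_1+e_2)/2$. For a single player's exploitability, both the argument of [4] and ours then incur a factor of two.

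### 3.2. Comparison with the original proof

The proof in [4] introduces a second, unclipped regret process and bounds it from both sides. It compares the increments of the two processes by means of two integral estimates, which produce the extra terms in Equation (1). It then changes weights using products of discount factors and a lemma on weighted sums from [3]. The one-step inequality above replaces all of this. Of the estimates in [4], only the norm bound for $R^T$ remains.

Dropping the unclipped process also avoids two steps that we could not justify. The lower bound in [4, Lemma 4] is inferred from a lower bound on a sum of weights, where an upper bound is needed. In [4, Lemma 6], the weighted-sum lemma is applied with zero as a lower bound on the partial sums, although unclipped regrets can be negative.

### 3.3. Other discounts and weights

The constants in Equation (5) play almost no role. Take any discounts $d_t\in[0,1]$ and averaging weights $w_t>0$ with $w_td_t\ge w_{t-1}$, where $w_0=0$. Writing $w_t$ for $t^4$ in Appendix A bounds the sum of the exploitabilities by

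$$
|\mathcal I|\Delta\sqrt{|\mathcal A|T}\;\frac{w_T}{\sum_{t=1}^Tw_t}.
$$

For $d_t=1$ this is the bound for CFR+ in [3, Theorem 1].

## 4. Related work

### 4.1. Weighted regret bounds

The closest earlier arguments concern clipped regrets without discounting. Tammelin et al. [5] treat linear averaging, and Brown and Sandholm [3] extend their result to all nondecreasing weights. Guo and Ye [6, Lemma 7] give a compact proof by summation by parts. One could reach our local regret bound along this route, by rescaling the regrets with products of the $d_t$ and then changing weights. Our induction is the same telescoping principle, arranged so that neither the rescaling nor the summation by parts is needed. It can also be read as the familiar comparison of clipped and unclipped regrets ([5] and [4, Lemma 1]), with the averaging weights placed inside the induction hypothesis.

The norm bound is the classical argument of Blackwell [7] and of Hart and Mas-Colell [8]. It appears with clipping in [5], and with both clipping and discounting in [4,9].

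Xu et al. [10] study a family of DCFR+ algorithms through online mirror descent. Their guarantee requires the regret weights to grow at least as fast as the averaging weights. It does not cover Equation (5), where the implied regret weights stay bounded and the averaging weights are $t^4$.

### 4.2. From local regret to equilibrium

Lemmas 2 and 3 below are known, and we include their proofs for completeness. Lemma 2 is the identity behind the regret decomposition of Zinkevich et al. [1]. We prove it by the telescoping argument for the performance difference lemma of Kakade and Langford [11], versions of which are used for games in [6,12]. Lemma 3 expresses the linearity of the sequence form [13]. The final step, adding the two players' regrets so that their realized payoffs cancel, is also standard [1].

## 5. Conclusion and future work

The convergence theorem for DCFR+ follows from the classical norm bound and one inequality between consecutive weights. This inequality is easy to test for a candidate pair of discount and averaging schedules. Li et al. [4] suggest restricting automated search to algorithms with regret guarantees, and the condition in Section 3.3 offers one way to do so. It would be useful to have equally simple tests for rules that also change how the next strategy is computed.

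## Appendix A. Proof of Theorem 1

Fix $T$, and write $\bar\sigma=\bar\sigma^T$ and $W=\sum_{t=1}^Tt^4\ge\int_0^Tx^4\,dx=T^5/5$. The discounts satisfy $0\le d_t\le1$ and

$$
t^4d_t\ge(t-1)^4. \tag{A.1}
$$

Indeed, both sides vanish for $t=1$, and for $s=t-1\ge1$ we have $1/d_t=1+1.5s^{-1.5}\le1+4/s\le(1+1/s)^4$.

**Lemma 1.** *At every information set (omitted from the notation) and for every $t\ge0$,*

$$
\sum_{s=1}^ts^4r^s\le t^4R^t\qquad\text{and}\qquad\|R^t\|^2\le t|\mathcal A|\Delta^2 .
$$

**Proof.** Both claims hold for $t=0$. For $t\ge1$, Equations (5) and (A.1), together with $R^{t-1}\ge0$, give

$$
t^4R^t\ge t^4d_tR^{t-1}+t^4r^t\ge(t-1)^4R^{t-1}+t^4r^t .
$$

The vector $R^{t-1}$ is a multiple of $\sigma^t$, possibly zero, so it is orthogonal to $r^t$ by Equation (4). Hence

$$
\|R^t\|^2\le\|d_tR^{t-1}+r^t\|^2=d_t^2\|R^{t-1}\|^2+\|r^t\|^2\le\|R^{t-1}\|^2+|\mathcal A|\Delta^2 .
$$

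Both claims follow by induction. □

**Lemma 2.** *For all profiles $\sigma,\tau$ and each player $i$,*

$$
u_i(\tau_i,\sigma_{-i})-u_i(\sigma)=\sum_{I\in\mathcal I_i}\pi_i^\tau(I)\,\langle\tau(I),r^\sigma(I)\rangle .
$$

**Proof.** Draw a play $z$ from $(\tau_i,\sigma_{-i})$. The increments $u_i^\sigma(ha)-u_i^\sigma(h)$ along it add up to $u_i(z)-u_i(\sigma)$, whose expectation is the left side. Where chance or the opponent moves, the action has the same distribution as under $\sigma$, so the increment has conditional mean zero. For $h\in I\in\mathcal I_i$, the step from $h$ to $ha$ occurs with probability $\pi_i^\tau(I)\,\tau(I,a)\,\pi_{-i}^\sigma(h)$. Summing over these steps and using Equation (3) gives the right side. □

**Lemma 3.** *For each player $i$ and history $h$, $\;W\pi_i^{\bar\sigma}(h)=\sum_{t=1}^Tt^4\pi_i^{\sigma^t}(h)$.*

**Proof.** The claim holds at the root, and moves of chance or the opponent change neither side. Suppose it holds at $h\in I\in\mathcal I_i$. Multiplying the update of $C^t$ by $t$ and summing over $t$ gives

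$$
T\,C^T(I,a)=\sum_{t=1}^Tt^4\pi_i^{\sigma^t}(ha).
$$

Summing over actions and using the claim at $h$ yields $T\sum_bC^T(I,b)=W\pi_i^{\bar\sigma}(h)$. Multiplying this by $\bar\sigma(I,a)$ gives $T\,C^T(I,a)=W\pi_i^{\bar\sigma}(ha)$, also when $C^T(I)=0$. So the claim holds at $ha$. □

**Proof of Theorem 1.** Fix any profile $\tau$. Expected payoffs are linear in each player's reach probabilities, and $u_1(\sigma^t)+u_2(\sigma^t)=0$. Therefore

$$
\begin{aligned}
W\sum_{i=1}^2u_i(\tau_i,\bar\sigma_{-i})
&=\sum_{t=1}^Tt^4\sum_{i=1}^2\big(u_i(\tau_i,\sigma_{-i}^t)-u_i(\sigma^t)\big)&&\text{(Lemma 3)}\\
&=\sum_{i=1}^2\sum_{I\in\mathcal I_i}\pi_i^\tau(I)\Big\langle\tau(I),\sum_{t=1}^Tt^4r^t(I)\Big\rangle&&\text{(Lemma 2)}\\
&\le|\mathcal I|\,T^4\Delta\sqrt{|\mathcal A|T}&&\text{(Lemma 1)},
\end{aligned}
$$

where the last step uses that $\tau(I)$ is a probability vector and $0\le\pi_i^\tau(I)\le1$. Divide by $W\ge T^5/5$ and maximize over $\tau$. By Equation (2),

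$$
e_1(\bar\sigma_1)+e_2(\bar\sigma_2)\le5|\mathcal I|\Delta\sqrt{|\mathcal A|/T}\le\epsilon_T .
$$

Both exploitabilities are nonnegative, so each is at most $\epsilon_T$. □
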